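# Structural Risk Minimization by Comparison with a Single Coin

Claude

*Autonomous unpublished manuscript*

***Abstract*—We give a short proof of the oracle inequality of Lugosi and Zeger for structural risk minimization, with the original penalty and somewhat better constants. The original argument rests on Devroye's uniform deviation inequality. We use no such inequality. Instead, each classifier is tested until it has given a prescribed number of correct answers, and the resulting error patterns are compared with the tosses of one biased coin. The only exponential bound needed is Hoeffding's inequality for a binomial random variable.**

***Index Terms*—Learning theory, pattern recognition, complexity regularization, shatter coefficients, inverse sampling.**

## I. Introduction

Let $(X,Y),(X_1,Y_1),(X_2,Y_2),\ldots$ be independent, identically distributed pairs with values in $\mathcal R^d\times\{0,1\}$. A learner sees the first $n$ indexed pairs and must choose a *decision* $\phi:\mathcal R^d\to\{0,1\}$ with which to guess $Y$ from $X$. The error probability and the empirical error of $\phi$ are

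$$L(\phi)=\boldsymbol P\{\phi(X)\ne Y\},\qquad \hat L_n(\phi)=\frac1n\sum_{i=1}^n I_{\{\phi(X_i)\ne Y_i\}}.$$

The smallest error probability of any decision is the Bayes risk $L^*$.

For a nonempty class $\mathcal C$ of decisions, the *shatter coefficient* $S(\mathcal C,m)$ is the largest number of vectors $(\phi(x_1),\ldots,\phi(x_m))$, $\phi\in\mathcal C$, obtainable from $m$ points. The *VC dimension* $V$ is the supremum of the integers $m\ge0$ with $S(\mathcal C,m)=2^m$. Logarithms are natural, and we make the customary assumption that the events considered are measurable.

Structural risk minimization, introduced by Vapnik and Chervonenkis [14], chooses among a sequence of classes by adding a penalty to the empirical error. Lugosi and Zeger [11] proved that, with an explicit penalty, the method performs almost as well as if the best class were known. The main work in their proof is done by Devroye's inequality [4],

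$$\boldsymbol P\Big\{\sup_{\phi\in\mathcal C}|\hat L_n(\phi)-L(\phi)|\ge\epsilon\Big\}\le 4e^8S(\mathcal C,n^2)e^{-2n\epsilon^2}.\tag{1}$$

Their penalty is matched to the constant $2$ in this exponent. The familiar arguments with two equal samples or with random signs lose that constant. They require penalties with larger leading constants, and so concern different rules (see, e.g., [5, Chs. 12 and 18]).

Devroye obtains the constant in several stages. A symmetrization lemma replaces $L(\phi)$ by an error rate on $n^2-n$ further points. The pooled sample is then conditioned upon and randomly permuted, an exponential inequality for sampling without replacement is applied, and the losses are collected. Catoni [3] works instead with exponential moments averaged over cyclic shifts of the pooled sample. Leboeuf, LeBlanc, and Marchand [10] work with exact hypergeometric tails. Each of these arguments proves a deviation bound inside a pooled sample and then transfers it to the true error probability.

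In this paper we prove the theorem of Lugosi and Zeger without either of these two steps. The proof rests on one observation. If some decision with error probability at least $p$ shows a given pattern of errors, then with probability at least $p$ it also errs on the next point. Appending an error to a pattern therefore costs a whole class no more probability than it costs a coin of bias $p$. For patterns stopped at a fixed number of correct answers, this gives the ordinary union bound, with twice a shatter coefficient in place of the cardinality of the class (Lemma 1). Points beyond the training sample still appear, but no error rate is ever estimated on them.

The closest earlier argument we know is due to Høgsgaard [8]. For voting classifiers with zero empirical margin loss, he appends a block of points on all of which a bad classifier errs, and then counts patterns by exchangeability. Counting patterns on an enlarged sample goes back to Vapnik and Chervonenkis [13], and stopping at a fixed number of successes is Haldane's inverse sampling [6]. To our knowledge, the comparison of stopped patterns with a coin is new. It is this comparison that handles every value of the empirical error and yields the sharp exponent with no calculation.

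We quote only two results. The first is Hoeffding's inequality [7]: if $B$ is binomial with parameters $n$ and $p$, then for $u\ge0$

$$\boldsymbol P\{B\le n(p-u)\}\le e^{-2nu^2},\qquad \boldsymbol P\{B\ge n(p+u)\}\le e^{-2nu^2}.\tag{2}$$

The second is Sauer's lemma [12], [13], in the form

$$S(\mathcal C,m)\le(m+1)^V.\tag{3}$$

It serves only to express the final bound in terms of the VC dimension.

## II. Structural Risk Minimization

Given nonempty classes $\mathcal C^{(1)},\mathcal C^{(2)},\ldots$, not necessarily nested, the penalty of [11] is

$$r(j,n)=\sqrt{\frac{\log\big(4e^8S(\mathcal C^{(j)},n^2)\big)+j}{2n}}.$$

The rule minimizes $\hat L_n(\phi)+r(j,n)$ over all $j\ge1$ and $\phi\in\mathcal C^{(j)}$, and returns a minimizing decision $\phi_n^*$. Ties may be broken in any way. The minimum is attained because $\hat L_n$ takes finitely many values and $r(j,n)\to\infty$ as $j\to\infty$. We write

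$$L_k=\inf_{\phi\in\mathcal C^{(k)}}L(\phi).$$

*Theorem 1 (Lugosi and Zeger [11]):* Suppose that the classes have finite VC dimensions $V_1,V_2,\ldots$. For every distribution of $(X,Y)$, all $n$ and $k$, and all $\epsilon\ge4r(k,n)$,

$$\boldsymbol P\{L(\phi_n^*)-L_k\ge\epsilon\}\le e^{-n\epsilon^2/2}+4e^8S(\mathcal C^{(k)},n^2)e^{-n\epsilon^2/8}.\tag{4}$$

Moreover, for all $n$,

$$\boldsymbol E\{L(\phi_n^*)\}-L^*\le\inf_{k\ge1}\left(\sqrt{\frac{16V_k\log n+8(k+11)}{n}}+(L_k-L^*)\right).\tag{5}$$

We obtain both statements from a stronger one: for all $n$, $k$, and $t>0$,

$$\boldsymbol P\Big\{L(\phi_n^*)-L_k\ge r(k,n)+\frac2n+t\Big\}\le2e^{-nt^2/2}.\tag{6}$$

In particular, the right-hand side of (4) may be replaced by $2e^{-n\epsilon^2/8}$.

*Remark:* An even shorter route might seem to be a union bound over one representative of each pattern on the training sample, as in [9]. This would give (1) with $2S(\mathcal C,n)$ in front of the exponential. However, the representatives depend on the data, and that bound is false. Let $X$ be uniform on $[0,1]$, let $Y=1$, and let $\mathcal C$ consist of the indicators of sets of at most $n$ points. Some decision always has $\hat L_n(\phi)=0$ and $L(\phi)=1$, whereas $2\cdot2^ne^{-2n\epsilon^2}<1$ for $\epsilon=0.9$. Lemma 1 below is a valid form of the union bound.

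## III. Proof of Theorem 1

We begin by comparing one class with one coin.

*Lemma 1:* Let $0<p<1$ and $q<p$, let $N\ge2n/(1-p)$ be an integer, and let $B$ be binomial with parameters $n$ and $p$. For every class $\mathcal C$,

$$\boldsymbol P\big\{\exists\,\phi\in\mathcal C:\ L(\phi)\ge p,\ \hat L_n(\phi)\le q\big\}\le2S(\mathcal C,N)\,\boldsymbol P\{B\le nq\}.\tag{7}$$

*Proof:* We may assume $q\ge0$, since otherwise the event is empty. Put $s=\lceil n(1-q)\rceil\in\{1,\ldots,n\}$. Then $\hat L_n(\phi)\le q$ means that $\phi$ is correct on at least $s$ training pairs.

Call $\phi\in\mathcal C$ *bad* if $L(\phi)\ge p$, and call $(I_{\{\phi(X_i)\ne Y_i\}})_{i\ge1}$ its *error sequence*. The *coin sequence* consists of independent bits, each equal to one with probability $p$. For a finite binary word $w$, define

$$\begin{aligned}
a(w)&=\boldsymbol P\{\text{the error sequence of some bad decision begins with }w\},\\
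b(w)&=\boldsymbol P\{\text{the coin sequence begins with }w\}.
\end{aligned}$$

Let $W_m$ be the set of words of length at most $m$ that end with their $s$th zero, and let $a(W_m)$ and $b(W_m)$ denote sums over this set. A sequence has at least $s$ zeros among its first $m$ terms if and only if it begins with a word of $W_m$, and that word is then unique. Hence the left-hand side of (7) is at most $a(W_n)$, while $b(W_n)=\boldsymbol P\{B\le nq\}$. It therefore suffices to show that

$$\frac{a(W_n)}{b(W_n)}\le\frac{a(W_N)}{b(W_N)}\le2S(\mathcal C,N).\tag{8}$$

For the first inequality, note that permuting the letters of $w$ changes neither $a(w)$ nor $b(w)$, since the data and the tosses are i.i.d. Also,

$$a(w1)\ge p\,a(w),\qquad b(w1)=p\,b(w).$$

Indeed, fix values of the first $|w|$ pairs on which some bad decision produces $w$. That same decision errs on the next pair with probability at least $p$, and integrating over these values gives the inequality. Thus, among words with exactly $s$ zeros, $a(w)/b(w)$ is a nondecreasing function of the length alone. Now $a(W_m)/b(W_m)$ is the $b$-weighted average of this ratio over $W_m$. Passing from $W_n$ to $W_N$ adds only longer words, so the average cannot decrease.

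For the second inequality, $a(W_N)$ is the expected number of words of $W_N$ that begin the error sequence of some bad decision. For any data, the error sequences have at most $S(\mathcal C,N)$ different initial segments of length $N$, and each segment begins with at most one word of $W_N$. So $a(W_N)\le S(\mathcal C,N)$. Finally, the position of the $s$th zero of the coin sequence has mean $s/(1-p)\le N/2$, so $b(W_N)\ge1/2$ by Markov's inequality. □

Next we prove (6). Abbreviate $r_j=r(j,n)$, fix $k$ and $t>0$, and put

$$p=L_k+r_k+t.$$

The event in (6) is $\{L(\phi_n^*)\ge p+2/n\}$. It is empty unless $1-p\ge2/n$, so we may assume this, and then Lemma 1 applies with $N=n^2$. Let $M$ be the minimal value of the penalized empirical error. There are two cases.

If $M>p-t/2$, then every $\phi\in\mathcal C^{(k)}$ has $\hat L_n(\phi)>L_k+t/2$. Applying (2) to one fixed $\phi\in\mathcal C^{(k)}$, and letting its error probability approach $L_k$, we get

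$$\boldsymbol P\{M>p-t/2\}\le e^{-nt^2/2}.$$

If $M\le p-t/2$ and $L(\phi_n^*)\ge p$, then some class $\mathcal C^{(j)}$ contains a decision with $L(\phi)\ge p$ and $\hat L_n(\phi)\le p-t/2-r_j$. By Lemma 1 and (2), the probability of this is at most

$$\sum_{j\ge1}2S(\mathcal C^{(j)},n^2)e^{-2n(r_j+t/2)^2}\le e^{-nt^2/2}\sum_{j\ge1}2S(\mathcal C^{(j)},n^2)e^{-2nr_j^2}\le e^{-nt^2/2},$$

since the $j$th term of the last sum is less than $e^{-j}$. Adding the two bounds proves (6).

It remains to read off the constants. We have $r_k\ge2/\sqrt n\ge2/n$, so $r_k+2/n\le2r_k$. If $\epsilon\ge4r_k$, then (6) with $t=\epsilon/2$ gives

$$\boldsymbol P\{L(\phi_n^*)-L_k\ge\epsilon\}\le2e^{-n\epsilon^2/8},$$

which implies (4). Integrating (6) over $t>0$ and using $(x+y)^2\le2x^2+2y^2$ gives

$$\boldsymbol E\{L(\phi_n^*)\}-L_k\le2r_k+\sqrt{\frac{2\pi}{n}}\le\sqrt{\frac{4\log S(\mathcal C^{(k)},n^2)+4k+51}{n}},$$

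because $32+4\log4+4\pi<51$. For $n\ge2$ we have $n^2+1\le n^3$, so by (3) the last numerator is at most

$$12V_k\log n+4k+51\le16V_k\log n+8(k+11).$$

Adding $L_k-L^*$ and taking the infimum over $k$ yields (5). For $n=1$, the right-hand side of (5) exceeds one and there is nothing to prove. □

*Remark:* The passage from Lemma 1 to (6) follows the usual pattern of complexity regularization, namely a Kraft-type sum over the classes and a comparison with one nearly optimal decision (see Barron [1], Lugosi and Zeger [11], and Bartlett, Boucheron, and Lugosi [2]). We have arranged it so that only one threshold $p$ occurs, which is why no bound on a supremum of deviations is needed. The penalty enters the proof of (6) only through the condition $\sum_j2S(\mathcal C^{(j)},n^2)e^{-2nr_j^2}\le1$. Hence (6) also holds for the rule in which $4e^8$ is replaced by $2$.
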